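# The least favorable overlap for community detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering finds two overlapping communities harder to separate as their overlap becomes denser. We ask which overlap is hardest when any algorithm may be used. In the canonical overlapping stochastic block model of Noguchi and Kawamoto, let $c$ be the mean degree outside the overlap and $\mu$ the eigenvalue that carries the communities. For every sufficiently large constant $c$, we prove that $\mu^2>c$ permits better-than-random detection at every density, in polynomial time and with known parameters. At $\mu^2=c$, the same holds at every density other than the one that equalizes the mean degrees. If the overlap is once or twice the size of a community block, no algorithm succeeds at that density when $\mu^2\le c$. In these cases the worst-case limit is exactly $\mu^2=c$, and detectability is not monotone in the density. We then let the overlap carry an arbitrary unknown graph, independent of the other edges. Efficient detection remains possible when $\mu^2$ exceeds an explicit bound $c+\frac14+O(1/c)$. The constant $\frac14$ is optimal if the coupling between the overlap and the communities may also vary.

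## I. Introduction

In many networks, some nodes belong to more than one community. Noguchi and Kawamoto [1] modeled this by a stochastic block model (SBM) with two community blocks and an overlapping block joined to both. Using the replica method, they found two ways in which the overlap defeats spectral clustering. A larger overlap lowers the informative eigenvalue, and a denser overlap widens the bulk of the spectrum. This leaves open whether the information is lost or only missed by that algorithm. In this paper, we ask how an overlap should be built in order to hide the communities from every algorithm.

We write $c$ for the mean degree of a node in a community block. We write $\mu$ for its mean number of neighbors in its own block minus that in the opposite block. Without an overlap, detection is possible exactly when $\mu^2>c$ [2–4]. For a general SBM, non-backtracking methods are proved to work above the Kesten–Stigum bound $\mu^2>\lambda_1$, where $\lambda_1$ is the growth rate of neighborhoods [5–7]. Because $\lambda_1$ increases without limit with the density of the overlap, this guarantee deteriorates just as spectral clustering does.

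Our main tool is a message-passing algorithm that deletes a small random class of nodes at each level of its recursion. This makes the independence assumed in the cavity method exact for logarithmically many rounds. The device is adapted from color coding [8], which Hopkins and Steurer [9] used to evaluate sums over self-avoiding walks. The recursion is also reminiscent of the self-avoiding tree of Weitz [10].

Earlier work has approached the question from several sides. Unequal degrees are known to help detection [11], and detectability has been studied for individual small communities [12]. Robust algorithms reach the Kesten–Stigum bound under adversarial corruptions [13], but the corrupted fraction must be small near the threshold. In semirandom models of the Feige–Kilian type [14], most nodes may be arbitrary, but the sparse-graph guarantee of Ref. [15] does not give a sharp constant. Moitra, Perry, and Wein [16] showed that a monotone adversary can shift the threshold. These adversaries see the random edges. Our overlap does not, but it may contain any fixed fraction of the nodes.

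We find that, for large $c$, the condition $\mu^2>c$ suffices at every density. For overlaps of relative size one or two, we identify a unique least favorable density at which this condition is also necessary. That step uses a theorem of Mossel, Sly, and Sohn [17]. We also find that an arbitrary graph inside the overlap costs at most $\frac14+O(1/c)$ in $\mu^2$, and that a mixed-membership variant of the model does cost this much. Our concern is the location of the limits, and we do not optimize the polynomial running time.

Section II defines the models, and Sec. III gives a general sufficient condition for detection. Section IV states and interprets the main results, and Sec. V summarizes them. The proofs are in the appendices.

## II. Overlapping stochastic block model

### A. Canonical model

Each of $N$ nodes independently receives a label $t_v\in\{1,2,3\}$ with probabilities $(p_1,p_2,p_3)=(1,\alpha,1)/(2+\alpha)$. The resulting sets $V_1,V_3$ are the *community blocks*, and $V_2$ is the *overlapping block*. Given the labels, the edges are independent with probabilities $\rho_{t_ut_v}$, where

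$$
\boldsymbol\rho=\frac{\beta}{p_1N}\begin{pmatrix}1&\tau&\epsilon\\ \tau&\sigma&\tau\\ \epsilon&\tau&1\end{pmatrix}. \tag{1}
$$

The parameters $\alpha,\beta,\tau>0$, $0\le\epsilon<1$, and $\sigma\ge0$ are fixed as $N\to\infty$. We call $\alpha$ the size, $\sigma$ the density, and $\tau$ the coupling of the overlap. The overlapping SBM of Ref. [1] has $\tau=1$. Other couplings occur in the mixed-membership models of its Appendix E. We have

$$
\mu=\beta(1-\epsilon),\qquad c=\beta(1+\epsilon+\tau\alpha),\qquad c_2=\beta(2\tau+\sigma\alpha),
$$

where $c_2$ is the mean degree in $V_2$.

Put $s_v=1,0,-1$ for $t_v=1,2,3$, and let $S=V_1\cup V_3$. As in Ref. [1], a partition $\hat s\in\{\pm1\}^N$ is scored only on $S$, up to exchange of its two parts:

$$
\mathrm{Accuracy}=\frac12+\frac{|\langle s,\hat s\rangle|}{2|S|}.
$$

The communities are *efficiently detectable* if a randomized polynomial-time algorithm, given the graph and the parameters, achieves $\liminf_N\mathbb E[\mathrm{Accuracy}]>1/2$. We allow exact real arithmetic and singular value decompositions. The communities are *undetectable* if $\mathbb E[\mathrm{Accuracy}]\to1/2$ for every estimator.

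### B. Model with an arbitrary overlap

In the second model, the edges meeting $S$ are generated as above, but the subgraph on $V_2$ is an arbitrary graph $H$. It may depend on the labels. Given the labels, it is independent of the other edges. For example, $H$ may contain cliques, hubs, or communities of its own. The algorithm knows neither $H$ nor $V_2$.

## III. Message-passing analysis

A neighborhood in the canonical model converges to a multitype Poisson branching tree. We merge labels 1 and 3 into a type $\mathrm C$ and call label 2 type $\mathrm O$. The mean offspring matrix is then

$$
M=\beta\begin{pmatrix}1+\epsilon&\tau\alpha\\ 2\tau&\sigma\alpha\end{pmatrix},
$$

with eigenvalues $\lambda_1\ge\lambda_2$. Let $\mathbb E_{\mathrm C}$ and $\mathbb E_{\mathrm O}$ denote expectations given the type of the root.

A *local weight* $w$ is a function of a fixed finite number of generations of the unlabeled tree, square integrable under both laws. Let $\Lambda(w)$ be the spectral radius of $M\,\mathrm{diag}(\mathbb E_{\mathrm C}w^2,\mathbb E_{\mathrm O}w^2)$.

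**Proposition 1.** *In the canonical model, suppose that a local weight satisfies*

$$
\mu^2(\mathbb E_{\mathrm C}w)^2>\Lambda(w). \tag{2}
$$

*Then the communities are efficiently detectable, and the same holds for all sufficiently close parameters.*

To interpret Eq. (2), weight each node of a path by $w$ applied to the branches that leave the path there. The left side is the growth rate of the squared signal, and the right side is that of the noise. The choice $w=1$ gives the Kesten–Stigum bound. A better choice suppresses nodes that appear to lie in the overlap. The algorithm and the proof are given in Appendix A.

## IV. Detectability in the overlapping SBM

### A. Detectability limit and the least favorable density

For $\tau=1$, the mean degrees $c$ and $c_2$ coincide at

$$
\sigma_*=1-\frac{1-\epsilon}{\alpha}.
$$

This value is positive when $c$ is large and $\mu^2\le c+1$.

**Theorem 1.** *For each $\alpha>0$ there is a constant $c_0(\alpha)$ such that the following hold in the canonical model with $\tau=1$ and $c\ge c_0(\alpha)$.*

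*(i) If $\mu^2>c$, the communities are efficiently detectable for every $\sigma\ge0$.*

*(ii) If $\mu^2=c$ and $\sigma\ne\sigma_*$, they are efficiently detectable, and the same holds for all sufficiently close parameters.*

*(iii) If $\alpha\in\{1,2\}$, $\mu^2\le c$, and $\sigma=\sigma_*$, they are undetectable.*

Parts (i) and (ii) are proved in Appendix B, and part (iii) in Appendix C.

### B. Effects of the size of the overlap

For $\tau=1$, the condition $\mu^2>c$ reads

$$
\beta(1-\epsilon)^2>1+\epsilon+\alpha.
$$

Without an overlap, the term $\alpha$ is absent. Thus, if $\beta$ is large and $1+\epsilon<\beta(1-\epsilon)^2\le2+\epsilon$, two detectable communities become undetectable when an overlap with $\alpha=1$ and $\sigma=\sigma_*$ is attached. The damage caused by the size of the overlap can therefore be a true loss of information.

### C. Effects of the density of the overlap

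The density behaves differently. For $\alpha\in\{1,2\}$ and $\mu^2=c\ge c_0(\alpha)$, exactly one density hides the communities, and any increase or decrease reveals them. For $\sigma>\sigma_*$ we have $\lambda_1>c$, so the algorithm of part (ii) works strictly below the Kesten–Stigum bound.

Degrees alone do not explain this. Heuristically, a small excess $h=c_2-c>0$ raises the noise by a relative amount of order $h/c$. The degree of a node carries information of order only $h^2/c$ about its type, which is too little when $h$ is small.

The missing information comes from a special feature of the model of Ref. [1]. At $\sigma=\sigma_*$, the second eigenvalue of $M$ is exactly $-\mu$. The distinction between $S$ and $V_2$ is therefore critical precisely when the distinction between $V_1$ and $V_3$ is. Each successive generation of the neighborhood contributes another $h^2/c$, and a number of generations of order $1/h$ outweighs the added noise.

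### D. Effects of the internal structure of the overlap

We next drop all assumptions on the graph inside the overlap. For a Poisson variable $K$ of mean $c$, define $g(c)=\mathbb E(1+K)^{-1/2}$. Then

$$
g(c)^{-2}<c+1,\qquad g(c)^{-2}=c+\tfrac14+O(1/c). \tag{3}
$$

**Theorem 2.** *Consider the model of Sec. II B with any $\alpha,\tau,c>0$. If $\mu^2>g(c)^{-2}$, the communities are efficiently detectable. The algorithm and the lower bound on its expected accuracy do not depend on $H$.*

The additional quarter cannot be removed from a statement covering all couplings.

**Theorem 3.** *Fix $0<\alpha\le1.4$. There is a constant $C$ such that the following holds for all sufficiently large $c$. The canonical model with*

$$
\tau=\frac{r(1+\epsilon)}2,\qquad \sigma=\frac{r^2(1+\epsilon)}2,\qquad r=1+\frac{2+\alpha}{2\alpha c} \tag{4}
$$

*is undetectable whenever $0<\mu^2\le c+\frac14-C/c$. Every such pair $(c,\mu)$ with $\mu>0$ is realized by some $\beta$ and $\epsilon$.*

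The proofs are in Appendices A and C. For $\alpha\le1.4$, the worst-case limit over couplings and overlap graphs is therefore

$$
\mu^2=c+\tfrac14+O(1/c),
$$

both for efficient and for unrestricted algorithms.

Equation (4) is the generalized mixed-membership model of Ref. [1] with propensities $(r/2,r/2)$ on the overlap. It has $\lambda_2=0$, so the mechanism of Sec. IV C is absent. The same expansion $c+\frac14+O(1/c)$ was predicted by Javanmard, Montanari, and Ricci-Tersenghi [18] for the threshold of the semidefinite relaxation without an overlap. We do not prove a relation between the two results.

## V. Summary

We studied which overlap best hides two communities. In the canonical overlapping SBM at large constant degree, no density prevents efficient detection when $\mu^2>c$. For $\alpha=1,2$ this limit is exact, and only the degree-equalizing density attains it. An arbitrary independent graph inside the overlap raises the sufficient condition by $\frac14+O(1/c)$, which is necessary when the coupling may vary.

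Two points remain open. We have not proved undetectability at $\sigma_*$ for other values of $\alpha$, where $\mu^2=c$ is the conjectured computational threshold [2]. Also, for $\tau=1$ and $\alpha\in\{1,2\}$, we locate the worst case over arbitrary $H$ only between $c$ and $c+\frac14+O(1/c)$.

## Appendix A: Derivation of the sufficient conditions

This appendix proves Proposition 1 and Theorem 2 with a common algorithm. We choose constants $\delta\in(0,\frac14)$, $\kappa\in(0,1)$, $D_*\ge1$, and $R$ in this order, and then take $N$ large. The letter $C$ denotes constants that may depend on the model parameters, $w$, and $\delta$, but not on $\kappa,D_*,R,N$, or $H$. The row of a matrix $X$ indexed by $v$ is $X_v$.

### 1. The algorithm

Let $D_\ell=\kappa^2N(1-\delta)^\ell$, and let $L=O(\log N)$ be the last index with $D_L\ge D_*$. For $1\le\ell\le L$, let $Q_\ell$ be the least power of two that is at least $(3/\delta)\min(\ell^2,L)$. Then $\sum_\ell1/Q_\ell<\delta$.

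Give each node an independent uniform mark in $[0,1)$, and let $V(B)$ be the set of nodes with marks in $B$. An *$\ell$-cell* is an interval $[j/Q_\ell,(j+1)/Q_\ell)$. An *$\ell$-window* is a union $B$ of $L$-cells with length $|B|\ge1-\sum_{j>\ell}1/Q_j$. Removing an $\ell$-cell from an $\ell$-window leaves an $(\ell-1)$-window. There are at most $2^{Q_L}=N^{O(1)}$ windows, and each has length at least $1-\delta$.

Let $w$ depend on $J\ge1$ generations. Write $\bar w(\vartheta)$ for $\mathbb E_{\mathrm C}w$ when all offspring means are multiplied by $\vartheta$.

For every $\ell$-window $B$, we compute an $N\times N$ matrix $X^B_\ell$. The matrix $X_0^B$ is diagonal, with entries $\kappa$ on $V(B)$ and zero elsewhere. For $\ell\ge1$ there are three steps.

**Step 1.** For $v\in V(B)$, let $I$ be the $\ell$-cell containing its mark. Put $B'=B\setminus I$, and let $\partial v$ be the set of its neighbors in $V(B')$. For $u\in V(B')$, let $T_u$ be the tree of non-backtracking walks of length at most $J-1$ from $u$ within $V(B')$. Let $T_{v\setminus u}$ be obtained by joining the trees $T_{u'}$, $u'\in\partial v\setminus\{u\}$, to a new root. Set

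$$
Y_v=\frac{1}{|B|\,\mu\,\bar w(|B'|)}\sum_{u\in\partial v}w(T_{v\setminus u})\,(X^{B'}_{\ell-1})_u. \tag{A1}
$$

Rows outside $V(B)$ are zero.

**Step 2 (only for Theorem 2).** Replace by zero every row with $|Y_v|^2>(1-\delta)D_\ell/N$.

**Step 3.** Let $P$ be the orthogonal projection onto the span of the right singular vectors of $Y$ with singular value above $D_\ell^{1/6}$. Let $\Pi$ be the diagonal indicator of the nodes with $|P_v|^2\le\delta D_\ell/N$. Set

$$
X_\ell^B=Y(\mathrm{Id}-P)+\Pi P.
$$

By induction, $X=X_\ell^B$ vanishes outside $V(B)\times V(B)$ and depends only on the marks and the subgraph on $V(B)$. The two summands of each row are orthogonal. Hence

$$
\|X\|_{\rm op}\le2D_\ell^{1/6},\qquad |X_v|^2\le|Y_v|^2+\Pi_{vv}|P_v|^2,\qquad \sum_v|P_v|^2=\operatorname{rank}P\le\frac{\|Y\|_F^2}{D_\ell^{1/3}}. \tag{A2}
$$

**Output.** Take $X=X_L^{[0,1)}$. Put $x_v=\sqrt N X_v/R$ if this vector has norm at most one, and $x_v=0$ otherwise. Extend each $x_v$ to a unit vector using a new coordinate of its own. Let $\hat s_v$ be the sign of its inner product with a common standard Gaussian vector.

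### 2. Propagation of the signal

With probability $1-o(1)$, every $L$-cell contains $(1\pm N^{-2/5})p_kN/Q_L$ nodes of each label $k$. We fix labels and marks with this property, and for Theorem 2 we also fix $H$. Let $\mathcal F_B$ be generated by the edges within $V(B)$. Define

$$
\bar s=s/\sqrt N,\qquad y_\ell^B=(X_\ell^B)^\top\bar s,\qquad \omega_I=|B\cap I|/|B|,\qquad Z_I=\sum_{v\in V(B\cap I)}\bar s_vY_v.
$$

Here $I$ runs over the $\ell$-cells, and $Y$ is the matrix entering Step 3.

**Lemma 1.** *Suppose that, whenever $D_*$ is large enough, every $\ell\ge1$ and every $\ell$-window $B$ satisfy*

$$
\mathbb E\|Y\|_F^2\le CD_\ell, \tag{A3}
$$

$$
\mathbb E\Big|\sum_I\big(\mathbb E[Z_I\mid\mathcal F_{B\setminus I}]-\omega_Iy_{\ell-1}^{B\setminus I}\big)\Big|^2\le CD_\ell^{-1/3}. \tag{A4}
$$

*Then $\kappa,D_*,R$ can be chosen so that the expected accuracy exceeds $1/2$ by a positive constant.*

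*Proof.* Draw a chain of windows independently of the edges. Start with $B_L=[0,1)$, and let $B_{\ell-1}=B_\ell\setminus I$ with probability $\omega_I$. Write $y_\ell=y_\ell^{B_\ell}$, and let $\|\cdot\|$ be the $L^2$ norm over the edges and the chain. With $B=B_\ell$, put

$$
\bar y_\ell=\sum_I\omega_Iy_{\ell-1}^{B\setminus I},\qquad n_\ell=\sum_I\big(Z_I-\mathbb E[Z_I\mid\mathcal F_{B\setminus I}]\big),\qquad \xi_\ell=P(\bar s-\bar y_\ell-n_\ell).
$$

The vector $\bar y_\ell$ is the conditional expectation of $y_{\ell-1}$ given the edges and $B_\ell$. Also, $\mathbb En_\ell=0$.

Given $\mathcal F_{B\setminus I}$, the summands of $Z_I$ are independent, because they use disjoint sets of edges. The triangle and Cauchy–Schwarz inequalities over $I$ give

$$
\|n_\ell\|^2\le Q_\ell\,\mathbb E\|Y\|_F^2/N\le C\kappa^2\ell^2(1-\delta)^\ell.
$$

In particular, $\sum_\ell\sqrt\ell\,\|n_\ell\|\le C\kappa$.

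Step 3 gives $y_\ell=(\mathrm{Id}-P)Y^\top\bar s+P\bar s-P(\mathrm{Id}-\Pi)\bar s$. At most $N\operatorname{rank}P/(\delta D_\ell)$ nodes have $\Pi_{vv}=0$. By Eqs. (A2)–(A4),

$$
y_\ell=\bar y_\ell+n_\ell+\xi_\ell+e_\ell,\qquad \|e_\ell\|\le CD_\ell^{-1/6}. \tag{A5}
$$

Given $\kappa$, we take $D_*$ so large that $\sum_\ell\|e_\ell\|\le\kappa^2$.

Let $d_\ell=\|\bar s-y_\ell\|$ and $\Gamma=\sum_\ell\|\xi_\ell\|^2$. Because $P$ is an orthogonal projection,

$$
\|\bar s-\bar y_\ell-n_\ell-\xi_\ell\|^2=\|\bar s-\bar y_\ell-n_\ell\|^2-\|\xi_\ell\|^2. \tag{A6}
$$

Thus $d_\ell\le d_{\ell-1}+\|n_\ell\|+\|e_\ell\|$. Since $d_0\le1$, the norm on the left of Eq. (A6) is at most 2 when $\kappa$ is small. Expanding the right side and using $\mathbb E\langle\bar s,n_\ell\rangle=0$, we obtain

$$
d_\ell^2\le d_{\ell-1}^2+2\|\bar y_\ell\|\,\|n_\ell\|+\|n_\ell\|^2-\|\xi_\ell\|^2+5\|e_\ell\|.
$$

Iterating Eq. (A5) gives $\|\bar y_\ell\|\le\|y_{\ell-1}\|\le C\kappa+\sqrt{\ell\,\Gamma}$. Summation over $\ell$ therefore yields

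$$
d_L^2\le d_0^2+C\kappa^2+C\kappa\sqrt\Gamma-\Gamma\le d_0^2+C'\kappa^2.
$$

The vector $y_0$ is $\kappa\bar s$ restricted to $V(B_0)$, so $d_0^2\le|\bar s|^2-\kappa p_1$. For small $\kappa$ it follows that

$$
\mathbb E|y_L|\ge\mathbb E\langle\bar s,y_L\rangle\ge\tfrac12(|\bar s|^2-d_L^2)\ge\kappa p_1/4.
$$

The rows removed in the output step change $y_L$ by at most $\|X\|_F^2/R$, and $\mathbb E\|X\|_F^2\le CD_*$. For a large constant $R$, we thus have $\mathbb E|\sum_vs_vx_v|\ge\kappa p_1N/(8R)$.

We finish with the standard rounding argument [19]. Given the unit vectors, the covariance matrix of $\hat s$ is $2/\pi$ times the entrywise arcsine of their Gram matrix. By the Schur product theorem, this arcsine dominates the Gram matrix in the positive semidefinite order. Hence $\mathbb E\langle s,\hat s\rangle^2\ge(2/\pi)\,\mathbb E|\sum_vs_vx_v|^2$. The claim follows from $\mathrm{Accuracy}-\frac12\ge\langle s,\hat s\rangle^2/(2N^2)$. ∎

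One calculation is common to both applications. Write $X=X_{\ell-1}^{B'}$. Suppose that, uniformly in $v\in S\cap V(B\cap I)$ and $u\in V(B')$,

$$
\mathbb E[w(T_{v\setminus u})\mid\mathcal F_{B'}]=\bar w(|B'|)+O(N^{-2/5}). \tag{A7}
$$

Given $\mathcal F_{B'}$, the tree $T_{v\setminus u}$ is independent of the edge $uv$. Moreover,

$$
\sum_{v\in V(B\cap I)}s_v\rho_{t_ut_v}=|B\cap I|\,\big(\mu s_u+O(N^{-2/5})\big),
$$

including for $u\in V_2$. Before Step 2, the conditional mean of $Z_I$ is therefore $\omega_IX^\top(\bar s+z)$ with $|z|\le CN^{-2/5}$. By Eq. (A2) and $D_\ell\le N$,

$$
\big|\mathbb E[Z_I\mid\mathcal F_{B'}]-\omega_Iy_{\ell-1}^{B'}\big|\le C\omega_ID_\ell^{1/6}N^{-2/5}\le C\omega_ID_\ell^{-1/6}. \tag{A8}
$$

### 3. Proof of Proposition 1

Set $w$ to zero on trees in which some node has more than $\Delta$ children. For large $\Delta$, Eq. (2) persists by dominated convergence. Now $w$ is supported on finitely many trees, so its moments are continuous in the parameters. Thus Eq. (2) is an open condition, and it remains to verify Eqs. (A3) and (A4).

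Classify the nodes $u\in V(B')$ by their label and the shape of $T_u$, treating all shapes that violate the cap $\Delta$ as one. Exploring a capped neighborhood takes boundedly many steps. Poisson approximation therefore shows that the expected class frequencies are within $O(N^{-2/5})$ of their branching-tree values.

Adding an edge changes the class of at most $2(\Delta+1)^J$ nodes. Indeed, each affected node is joined to an endpoint by a path of length less than $J$ whose nodes have degree at most $\Delta+1$. The edge-exposure martingale of a class size thus has bounded increments and total conditional variance $O(N)$. By Freedman's inequality [20], all frequencies are within $O(N^{-2/5})$ of their limits, except with probability $O(e^{-N^{1/10}})$. All quantities in the algorithm are polynomially bounded, so this exceptional $\mathcal F_{B'}$-measurable event contributes negligibly below.

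Given $\mathcal F_{B'}$, the numbers of neighbors of $v$ in the different classes are independent binomial variables. Poisson approximation gives Eq. (A7), and its analogue for $w^2$ and either type of $v$. Equation (A8) then proves Eq. (A4).

Let $\varphi$ be the positive right eigenvector of $M\,\mathrm{diag}(\mathbb E_{\mathrm C}w^2,\mathbb E_{\mathrm O}w^2)$, with largest entry one. Put $\|X\|_\varphi^2=\sum_v\varphi_v|X_v|^2$, where $\varphi_v$ is the entry for the type of $v$. Expand the square of Eq. (A1), multiply by $\varphi_v$, and sum the conditional expectations over $v\in V(B\cap I)$.

By Eq. (2) and continuity, the diagonal terms contribute at most $\omega_I(1-\delta)^2\|X\|_\varphi^2$ if $\delta$ is small enough. Since $w$ is bounded, the off-diagonal terms contribute at most

$$
\frac{C\omega_I}{N}\sum_{u,u'}|\langle X_u,X_{u'}\rangle|\le C\omega_I\|XX^\top\|_F\le C\omega_I\|X\|_{\rm op}\|X\|_F.
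$$

Assume that $\mathbb E\|X_{\ell-1}^{B'}\|_\varphi^2\le D_{\ell-1}$ for all windows, which holds initially. Then

$$
\mathbb E\|Y\|_\varphi^2\le(1-\delta)D_\ell+CD_\ell^{2/3}.
$$

By Eq. (A2), Step 3 adds at most $CD_\ell^{2/3}$ to this bound. For large $D_*$ the total is at most $D_\ell$, which closes the induction and proves Eq. (A3). ∎

### 4. Proof of Theorem 2

Take $w=(1+\text{number of children of the root})^{-1/2}$. Then $w(T_{v\setminus u})=k^{-1/2}$ for $u\in\partial v$, where $k=|\partial v|$. Also, $\bar w(\vartheta)=g(\vartheta c)\ge g(c)$. Choose $\delta$ so that $(1-\delta)^4\mu^2g(c)^2\ge1+\delta$.

Step 2 and Eq. (A2) ensure that every row of $X_\ell^B$ has squared norm at most $D_\ell/N$, whatever $H$ is. Step 2 also gives Eq. (A3). For $v\in S$, the variable $k$ does not involve $H$, and Poisson approximation gives Eq. (A7). It remains to bound the bias that Step 2 adds to Eq. (A8).

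Put $b^2=D_{\ell-1}/N$. If the row of $v\in S$ is deleted, then $|\sum_{u\in\partial v}X_u|^2>(1+\delta)kb^2$. The off-diagonal terms of this square sum to more than $\delta kb^2$. By Cauchy–Schwarz,

$$
\sum_{u\ne u'\in\partial v}\langle X_u,X_{u'}\rangle^2>\delta^2b^4.
$$

The conditional mean of the left side is at most $CN^{-2}\|X\|_{\rm op}^2\|X\|_F^2\le CN^{-2}D_\ell^{4/3}$. Deletion thus has conditional probability at most $CD_\ell^{-2/3}$.

For any unit vector $\zeta$, before deletion,

$$
\mathbb E[\langle Y_v,\zeta\rangle^2\mid\mathcal F_{B'}]\le\frac CN\sum_u\langle X_u,\zeta\rangle^2\le\frac{CD_\ell^{1/3}}N.
$$

By Cauchy–Schwarz, deletion changes the conditional mean of $Y_v$ by at most $CD_\ell^{-1/6}/\sqrt N$ in norm. Multiplying by $|\bar s_v|$ and summing over $v\in S$ proves Eq. (A4). No constant depends on $H$, so Lemma 1 proves the theorem. ∎

The inequality in Eq. (3) is Jensen's inequality. For the expansion, let $U=(K+1-c)/c$. Its first two moments are $1/c$ and $1/c+1/c^2$, and its third and fourth are $O(c^{-2})$. The event $U<-1/2$ has exponentially small probability. Taylor expansion of $(1+U)^{-1/2}$ gives $g(c)=c^{-1/2}\big(1-\frac1{8c}+O(c^{-2})\big)$.

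## Appendix B: Choice of the local weight

Here we prove Theorem 1(i) and (ii). By Theorem 2 and Eq. (3), we may assume $c\le\mu^2\le c+1$. Put $h=c_2-c=\beta\alpha(\sigma-\sigma_*)$.

The weight $w=1$ has $\Lambda(w)=c$ if $h=0$, and $\Lambda(w)<c$ if $h<0$. By Proposition 1, it suffices to find, for each $h>0$, a weight with $\mathbb E_{\mathrm C}w=1$ and $\Lambda(w)<c$.

Let $b=\alpha/(3+\alpha)$. Since $\beta=(c+\mu)/(2+\alpha)$, we have $\beta\alpha-\mu\ge bc$ for large $c$. The rows of $M$ are

$$
(c-\beta\alpha,\ \beta\alpha)\qquad\text{and}\qquad(c-\beta\alpha+\mu,\ \beta\alpha-\mu+h).
$$

Suppose that $\mathbb E_{\mathrm C}w^2\le u$ and $\mathbb E_{\mathrm O}w^2\le v\le u$. Bounding the spectral radius by the largest row sum gives

$$
\Lambda(w)\le cu-bc(u-v)+hv. \tag{B1}
$$

Below, all lower bounds required of $c$ depend only on $\alpha$.

**Case $h>8/b^2$.** Let $y=2/(bc)\le1$, and take $w=e^{cy}(1-y)^k$, where $k$ is the number of children of the root. Then $\mathbb E_{\mathrm C}w=1$, and we may use $u=e^{cy^2}$ and $v=ue^{-hy}$. Since $he^{-hy}\le(1-e^{-hy})/y$, Eq. (B1) gives

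$$
\frac{\Lambda(w)}c\le e^{cy^2}\Big[1-\frac b2(1-e^{-hy})\Big]\le\exp\Big[\frac4{b^2c}-\min\Big(\frac h{2c},\frac b4\Big)\Big].
$$

The right side is less than one when $c>16/b^3$.

**Case $0<h\le8/b^2$.** Choose an integer $J$ with $16/b^2<Jh\le24/b^2$. The row sums of $M$ give $c\le\lambda_1\le c+h$. Its trace is $c-\mu+h$, so $|\lambda_2|\ge\sqrt c-h$. For large $c$,

$$
\Big(\frac{c+h}{\lambda_2^2}\Big)^j\le e^{4Jh/\sqrt c}\le2\qquad(0\le j\le J). \tag{B2}
$$

The vector $\psi=(M-\lambda_1\mathrm{Id})\mathbf 1$ satisfies $M\psi=\lambda_2\psi$ and $\psi_{\mathrm O}-\psi_{\mathrm C}=h$. Its entries are at most $h$ in absolute value.

Let $N_j$ be the size of generation $j$, so that $\mathbb EN_j\le(c+h)^j$. Consider the function of the unlabeled tree

$$
f=\sum_{j=0}^{J-1}\lambda_2^{-j}(N_{j+1}-\lambda_1N_j).
$$

Let $\mathcal G_j$ be generated by the labeled tree up to generation $j$. Let $W_j$ be $\lambda_2^{-j}$ times the sum of $\psi$ over that generation. Then

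$$
f=\sum_{j<J}\lambda_2^{-j}\big(N_{j+1}-\mathbb E[N_{j+1}\mid\mathcal G_j]\big)+\sum_{j<J}W_j.
$$

Fix the root type $x$. The first sum consists of martingale differences. By Eq. (B2), its variance is at most $2J(c+h)\le3Jc$.

The sequence $W_j$ is a martingale starting at $\psi_x$. Its increments have variance at most $\lambda_2^{-2(j+1)}h^2\,\mathbb EN_{j+1}\le2h^2$. The second sum thus has variance at most $2h^2J^3$. This is at most $Jc/16$ for large $c$, because $Jh$ is bounded. Consequently,

$$
\mathbb E_xf=J\psi_x,\qquad \operatorname{Var}_xf\le4Jc.
$$

Take $w=1-\frac{bh}{8c}(f-J\psi_{\mathrm C})$, and put $\eta=bJh^2/(8c)$, which is at most one for large $c$. Then $\mathbb E_{\mathrm C}w=1$ and $\mathbb E_{\mathrm O}w=1-\eta$, and both variances are at most $b\eta/2$. We may use $u=1+b\eta/2$ and $v=u-\eta\le1$. Equation (B1) gives

$$
\Lambda(w)\le c-\frac{bc\eta}2+h=c-h\Big(\frac{b^2Jh}{16}-1\Big)<c.\qquad∎
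$$

## Appendix C: Derivation of the undetectable conditions

### 1. Reduction to the tree

Let $\mathcal O_n$ consist of the unlabeled branching tree up to depth $n$ and the labels at depth $n$. The following lemma adapts the argument of Ref. [3] to unequal degrees.

**Lemma 2.** *Suppose that the total variation distance between the laws of $\mathcal O_n$ for root labels 1 and 3 tends to zero. Then the communities of the canonical model are undetectable.*

*Proof.* Fix $n$ and two nodes $i\ne j$. Let $U$ be the set of nodes at distance less than $n$ from $i$. Condition on the graph $G$ and the labels outside $U$. The posterior of the labels in $U$ is proportional to

$$
\prod_{v\in U}p_{t_v}\prod_{\text{edges }uv\text{ meeting }U}\rho_{t_ut_v}\prod_{\text{non-edges }uv\text{ meeting }U}(1-\rho_{t_ut_v}).
$$

With probability $1-o(1)$, the ball of radius $n$ around $i$ is a tree with at most $\log N$ nodes and does not contain $j$. With probability $1-o(1)$, the label counts outside $U$ are $p_kN+O(N^{3/5})$. On these events, the last product equals $(1+o(1))\prod_{v\in U}e^{-c_{t_v}}$ uniformly, where $c_1=c_3=c$.

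Up to a factor $1+o(1)$, this is the posterior on the branching tree given $\mathcal O_n$. The labeled ball also converges in total variation to that tree. Hence

$$
\limsup_N\mathbb E\big|\mathbb E[s_is_j\mid G]\big|\le\mathbb E\big|\mathbb E[s_{\rm root}\mid\mathcal O_n]\big|.
$$

The right side is $2p_1$ times the distance in the statement. Letting $n\to\infty$ shows that every estimator has

$$
\mathbb E\langle s,\hat s\rangle^2\le N+N^2\,\mathbb E\big|\mathbb E[s_is_j\mid G]\big|=o(N^2).\qquad∎
$$

### 2. Proof of Theorem 1(iii)

The symmetric $q$-state channel with eigenvalue $\lambda$ has transition probabilities $\lambda\mathbf 1_{x=y}+(1-\lambda)/q$. We use Theorem 1.12 of Ref. [17]:

> For $q\in\{3,4\}$ there is $d_0$ such that, if $d\ge d_0$ and $d\lambda^2\le1$, this channel has non-reconstruction on almost every Poisson($d$) branching tree.

Here $\lambda$ may have either sign. Non-reconstruction means that the total variation distance between the laws of the states at depth $n$, for any two root states, tends to zero.

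At $\sigma=\sigma_*$, our tree is Poisson($c$), and its shape is independent of the root label. Take $q=2+\alpha$ states: the labels 1 and 3, and $\alpha$ copies of label 2. Let $\iota$ exchange 1 and 3 and fix the other states. Consider the channel

$$
x\to y\quad\text{with probability}\quad\frac{1-(1-\epsilon)\mathbf 1_{y=\iota(x)}}{1+\epsilon+\alpha}.
$$

Merging the copies of label 2 gives our label process, because $\alpha-(1-\epsilon)=\sigma_*\alpha$. Applying $\iota$ at every odd depth gives the symmetric channel with $\lambda=-\mu/c$. Since $c\lambda^2\le1$, the cited theorem applies. Merging states cannot increase total variation, so Lemma 2 completes the proof. ∎

### 3. Proof of Theorem 3

We need a subadditivity bound for a spin that may vanish. Its case $q=1$ is the classical bound for binary spins [21]. Related bounds for hypergraph channels appear in Ref. [22].

**Lemma 3.** *Let $z_1,\dots,z_k\in(-1,1)$ be independent symmetric variables with $\mathbb Ez_i^2=x$. Put $F_\pm=\frac12\big[\prod_i(1+z_i)\pm\prod_i(1-z_i)\big]$ and*

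$$
\Phi(q)=\mathbb E\frac{F_-^2}{1-q+qF_+}.
$$

*Then $\Phi(q)\le kx/q$ for $0<q\le1$, and $\Phi(q)\le kx$ for $1/\sqrt3\le q\le1$.*

*Proof.* Let $e_j=\binom kjx^j$. Orthogonality of the monomials gives $\Phi(0)=\sum_{j\text{ odd}}e_j$.

We have $F_+^2-F_-^2=\prod_i(1-z_i^2)$, and $F_+$ has conditional mean one given $(|z_i|)_i$. Jensen's inequality gives $\Phi(1)\le1-(1-x)^k$. Hence $\Phi(q)\le\Phi(1)/q\le\min(kx,1)/q$. This proves the first claim. It also proves the second when $kx>3q$, since then $1/q\le3q<kx$.

If $kx\le3q$, then $e_{j+1}\le qe_j$ for $j\ge2$. By convexity in $q$,

$$
\Phi(q)\le(1-q)\Phi(0)+q\Phi(1)\le e_1+\sum_{j\ge2\text{ even}}(e_{j+1}-qe_j)\le kx.\qquad∎
$$

Put $a=2/(2+\alpha r)$ and $\theta=\mu/(ac)$, which lies in $(0,1)$ for large $c$. The choices $\epsilon=(1-\theta)/(1+\theta)$ and $\beta=ac/(1+\epsilon)$ realize the given $c$ and $\mu$.

Under Eq. (4), a node has Poisson($c$) children if its spin $s$ is $\pm1$, and Poisson($rc$) children if $s=0$. Each child independently has spin $s'$ with probability $\pi(s')(1+\theta ss')$, where $\pi(\pm1)=a/2$ and $\pi(0)=1-a$.

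Give the root the prior $\pi$. Let $m_n=\mathbb E[s_{\rm root}\mid\mathcal O_n]$ and $x_n=\mathbb Em_n^2$. Given only its number $k$ of children, the root has nonzero spin with probability

$$
q_k=\frac a{a+(1-a)r^ke^{-(r-1)c}}.
$$

Given $k$ and the root spin $s$, the observations in the child subtrees are independent. Each has density $1+\theta s\,m_n$ relative to the law of $\mathcal O_n$ under $\pi$, and $m_n$ is symmetric under that law. Bayes' rule gives $\mathbb E[m_{n+1}^2\mid k]=q_k^2\Phi(q_k)$, with the $z_i$ distributed as $\theta m_n$. By Lemma 3,

$$
x_{n+1}\le\theta^2\Big(\mathbb E[kq_k^2]+\mathbb E\big[k\,\mathbf 1_{q_k<1/\sqrt3}\big]\Big)x_n. \tag{C1}
$$

As $c\to\infty$, we have $a\to2/(2+\alpha)>1/\sqrt3$ and $r-1=\Theta(1/c)$. Thus $q_k<1/\sqrt3$ forces $k>(1+\gamma)c$ for a constant $\gamma>0$. The second expectation in Eq. (C1) is therefore exponentially small in $c$.

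For the first expectation, let $K$ be Poisson($c$), and put $\Xi=r^{K+1}e^{-(r-1)c}$ and $Z=(1-a)(\Xi-1)$. Shifting the Poisson sum by one gives

$$
\theta^2\,\mathbb E[kq_k^2]=\frac{\mu^2}c\,\mathbb E\frac1{1+Z}.
$$

For $0\le j\le4$, the Poisson generating function gives

$$
\mathbb E\,\Xi^j=1+j(r-1)+\binom j2c(r-1)^2+O(c^{-2}).
$$

Our choice of $r$ makes $(1-a)(r-1)=\frac1{2c}+O(c^{-2})$. Up to errors $O(c^{-2})$, the first four moments of $Z$ are therefore $\frac1{2c}$, $\frac1{4c}$, $0$, and $0$. We now use

$$
\frac1{1+Z}=1-Z+Z^2-Z^3+\frac{Z^4}{1+Z},\qquad 1+Z\ge a.
$$

The coefficient of $x_n$ in Eq. (C1) is then at most

$$
\frac{\mu^2}c\Big(1-\frac1{4c}\Big)+O(c^{-2}).
$$

This is less than one when $\mu^2\le c+\frac14-C/c$ and $C$ is large enough. Thus $x_n\to0$. The distance in Lemma 2 equals $\mathbb E|m_n|/a$, so it also tends to zero, and the communities are undetectable. ∎
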